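\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}_0}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Flat Bottlenecks in Deep ReLU Networks:\\
The Exact Norm vs NTK Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacot \cite{J23} proved a bottleneck structure for depth $L$ networks that
represent a rank $k$ function with squared parameter norm $kL+O(1)$ and a
Neural Tangent Kernel (NTK) of order $L$, and remarked that no smaller NTK is
possible. We show that smaller NTKs are possible, and we find their exact
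price. Among ReLU networks that represent $f$ with squared norm at most $kL+c$,
where $1\ll c\ll L^{1/3}$, the least mean NTK trace is
$(1+o(1))\,kL\,(S(f)/c)^{2/k}$. Up to an explicit constant, $S(f)$ is the
exponential of the R\'enyi entropy of order $\frac{k}{k+2}$ of the outputs.
A penalty on the Hessian trace therefore adds to the representation cost a term
that depends only on this entropy. We also prove that flatness beyond the order
$L$ destroys the convergence of the hidden representations: in this range of
norms, an $o(L)$ NTK forces the activations to diverge at almost every layer
and input.
\end{abstract}

\section{Introduction}

The representation cost $R(f;L)$ is the least squared parameter norm of a depth
$L$ network that computes $f$. When $f$ has Jacobians of rank $k$ and factors
through $\R^k$, it equals $kL+O(1)$ \cite{J22}. Jacot \cite{J23} studied the
constant order correction $R^{(1)}(f)$, and proved that networks with such a
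norm have a bottleneck: most of their weight matrices are close to partial
isometries of rank $k$.

To pass from the weights to the hidden representations, \cite{J23} adds the
hypothesis that the trace of the NTK \cite{NTK} is $O(L)$. This is a flatness
condition, motivated by large learning rates and by the bias of stochastic
gradient descent towards a small Hessian trace \cite{DML,LWA}. A remark after
Theorem~7 of \cite{J23} asserts, without proof, that a non-trivial function
cannot be represented with an NTK of smaller order. Lower bounds of order $L$
are indeed known for linear networks.

This raises three questions. How flat can a network of nearly minimal norm
be? Which functions does flatness favor, a bias that \cite{J23} describes only
in part? And does more flatness give more control over the hidden
representations?

\subsection{Contributions}

Let $T(f;L,c)$ be the least mean NTK trace of a network that represents $f$
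with $\|\theta\|^2\le kL+c$. For $1\ll c\ll L^{1/3}$ we prove that
\[
T(f;L,c)=(1+o(1))\,kL\left(\frac{2^{k+1}e^{H(f)}}{\omega_k\,c}\right)^{2/k},
\]
where $\omega_k$ is the volume of the unit ball of $\R^k$ and $H(f)$ is the
R\'enyi entropy of order $\frac{k}{k+2}$ of $f(x)$. The lower bound holds for
all widths, and needs neither balancedness nor stationarity. The upper bound is
a construction that represents $f$ exactly. The order $L$ is thus a true
barrier when the excess norm $c$ stays bounded, and it can be broken as soon as
$c\to\infty$.

From this formula we obtain the leading correction to the representation cost
under a Hessian trace penalty, together with its constant.

Finally, we show that the representations of these flat networks must diverge.
For networks that attain the optimal tradeoff, the mean squared activation is
at least $e^{(1-o(1))c/k}$ at almost every layer.

\subsection{Related Works}

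For deep linear networks, the least top Hessian eigenvalue of a minimizer grows
linearly with the depth \cite{MM,MC}, and an exact formula was given recently
\cite{MS}. Under restricted isometry, the least Hessian trace needed to
represent a matrix $A$ is of order $L\|A\|_*^{2-2/L}$ \cite{G}. For nonlinear
networks, \cite[Proposition~5.3]{JSWM} gives a lower bound proportional to the
number of linear layers on top of the network, and \cite[Proposition~9]{J23}
gives one that degrades with the size of the linear regions. Flattest
interpolators of finite datasets, for networks with biases in the first layer
only, are studied in \cite{WLM}. We refer to \cite{OP} for recent work on the
representation cost itself. We are not aware of an earlier sharp description of
the tradeoff between norm and flatness in deep nonlinear networks.

Several of our tools come from elsewhere. The functional $\int p^{k/(k+2)}$ and
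the H\"older argument that produces it are those of high resolution
quantization \cite{Z}. Encoding a signal nonlinearly to protect it from noise
is known there as companding \cite{Be,Bu}. Lemma~\ref{lem:align} refines the
determinant argument of \cite[Theorem~6]{J23}. We also use Ball's form of the
Brascamp--Lieb inequality \cite{Ba}, invariant cones and the baker's map from
hyperbolic dynamics \cite{KH}, and a simple case of the disc theorem of
piecewise linear topology \cite{RS}.

\section{Setup}

We consider fully connected networks of depth $L$ and arbitrary finite widths,
with the ReLU $\sigma(t)=\max\{t,0\}$:
\[
\alpha_0(x)=x,\qquad
\tilde\alpha_\ell(x)=W_\ell\alpha_{\ell-1}(x)+b_\ell,\qquad
\alpha_\ell(x)=\sigma(\tilde\alpha_\ell(x)),\qquad f_\theta=\tilde\alpha_L .
\]
The squared parameter norm is
$\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+\|b_\ell\|^2)$. These networks compute
continuous finite piecewise linear functions (FPLFs). We write $|A|_+$ for the
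product of the non-zero singular values of a matrix $A$.

The input $x$ is drawn from a continuous density $p_{in}$ on a full-dimensional
compact convex polytope $\Omega\subset\R^{d_{in}}$, and $\theta$
\emph{represents} $f$ if $f_\theta=f$ on $\Omega$. Throughout, $f$ is an FPLF
such that, for some $k\ge1$:
\begin{enumerate}
\item[(A1)] $\operatorname{Rank}Jf(x)=k$ for almost every $x\in\Omega$;
\item[(A2)] $f=h\circ g$ for FPLFs $g:\R^{d_{in}}\to\R^k$ and
$h:\R^k\to\R^{d_{out}}$, with $h$ injective on $g(\Omega)$.
\end{enumerate}
Examples are non-zero linear maps, injective FPLFs, and scalar FPLFs with no
constant piece.

\begin{rem}
Our lower bounds use only (A1). In the upper bound, the injectivity of $h$
serves only to identify the constant. The order $Lc^{-2/k}$ therefore holds for
every $f$ of Bottleneck rank $k$ that satisfies (A1).
\end{rem}

\subsection{NTK Trace}

Let $D_\ell(x)=\diag(1\{\tilde\alpha_\ell(x)>0\})$ and
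$B_\ell=W_LD_{L-1}\cdots W_{\ell+1}D_\ell$, with $D_0=I$ and $B_L=I$. The trace
of the NTK is
\begin{equation}\label{eq:ntk}
\Tr\Theta(x,x)=\|\partial_\theta f_\theta(x)\|_F^2=\sum_{\ell=1}^L\tau_\ell(x),
\qquad \tau_\ell=\rho_\ell^2\|B_\ell\|_F^2,
\qquad \rho_\ell^2=1+\|\alpha_{\ell-1}\|^2 .
\end{equation}
Where a pre-activation vanishes, we take the sum as the definition. This has
probability zero in the networks we construct. We set
\[
T(\theta)=\E\Tr\Theta(x,x),\qquad
T(f;L,c)=\inf\{T(\theta):\theta\text{ represents }f,\ \|\theta\|^2\le kL+c\}.
\]
Thus $T(\theta)$ is the expectation of the quantity $\frac1N\Tr\Theta(X,X)$
used in \cite{J23}, over a sample $X$ drawn independently of $\theta$. At
parameters that represent $f$, that quantity is the Hessian trace of the loss
$\frac1{2N}\sum_i\|f_\theta(x_i)-f(x_i)\|^2$.

\begin{rem}
The $1$ in $\rho_\ell^2$ comes from the biases. The formula displayed in the
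proofs of \cite{J23} omits it, and our upper bound holds a fortiori for that
smaller quantity.
\end{rem}

\subsection{Output Entropy}

By (A1), the image $f(\Omega)$ is a finite union of $k$-dimensional polytopes,
and $f(x)$ has a bounded density $p$ with respect to the $k$-dimensional volume
$dy$ on it. With $\beta=\frac{k}{k+2}$, we define
\[
Z(f)=\int p(y)^\beta\,dy,\qquad H(f)=\frac{k+2}{2}\log Z(f),\qquad
S(f)=\frac{2^{k+1}}{\omega_k}\,e^{H(f)} .
\]
Here $H(f)$ is the R\'enyi entropy of order $\beta$ of the outputs.

\section{Norm vs NTK Tradeoff}

We start with an informal computation for $f(x)=x$, with $x$ uniform on
$[0,1]$. Suppose that the bottleneck stores $x$ as a positive number $E(x)$ and
copies it from layer to layer with weight $1$. Each such layer contributes
$(1+E(x)^2)/E'(x)^2$ to the NTK. If $E$ is affine, the mean contribution is at
least $\frac13$, whatever the scale of $E$. If $E(x)=e^{Kx}$, it is about
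$K^{-2}$.

The slope of this encoding varies by a factor $e^K$. By the bound
$R^{(1)}\ge2\log|Jf|_+$ of \cite{J23}, encoding and decoding should then cost
an excess norm of at least $c=2K$. This suggests an NTK of $4L/c^2$. Since
$S(f)=2$ in this example, the following theorem says that this value is both
attainable and optimal.

\begin{thm}\label{thm:main}
Let $c=c(L)\to\infty$ with $c=o(L^{1/3})$. Then
\[
T(f;L,c)=(1+o(1))\,kL\left(\frac{S(f)}{c}\right)^{2/k}.
\]
\end{thm}

Because $c$ may grow arbitrarily slowly, the theorem also describes the regime
of \cite{J23}, in which $c$ is fixed: the lower and upper limits of
$T(f;L,c)/L$ as $L\to\infty$ are both asymptotic to $k(S(f)/c)^{2/k}$ as
$c\to\infty$. In particular a bounded excess norm forces an NTK of order at
least $L$. At the other end of the range, an excess norm $o(L^{1/3})$ brings
the Hessian trace, and hence the top eigenvalue, down to
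$L^{1-\frac{2}{3k}+o(1)}$. For scalar functions this is $L^{1/3+o(1)}$.

The biases are essential. Without them $f_\theta=B_\ell W_\ell\alpha_{\ell-1}$
for every $\ell$, so that $\tau_\ell\ge\|f_\theta\|^2/\|W_\ell\|_F^2$ and
$T(\theta)\ge L^2\,\E\|f_\theta\|^2/\|\theta\|^2$.

\subsection{Volume of the Bottleneck}

We now outline where the constant comes from. The proofs are in
Appendices~\ref{app:lower} and~\ref{app:upper}.

A perturbation of the weights moves a large representation $z$ by an amount
proportional to $\|z\|$. The relevant metric on the bottleneck is therefore
$\|dz\|/\|z\|$, and a network is flat when it spreads the data over a large
volume in this metric. Three facts limit the available volume:
\begin{enumerate}
\item At most layers, the projection to the $k$ dominant directions separates
most inputs with different outputs, so the same volume cannot be used twice.
\item The ReLU lets through at most a fraction $2^{-k}$ of the directions in
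these $k$ dimensions, however wide the layer is.
\item An excess norm $c$ lets the Jacobian determinant of a representation vary
by a factor of about $e^{c/2}$. The useful radii $\|z\|$ then span a factor of
about $e^{c/2k}$.
\end{enumerate}
This leaves a volume $V=2^{-k-1}\omega_kc$. If the neighborhood of an output
$y$ is dilated by a factor $r(y)$, a layer contributes $k\int p\,r^{-2}dy$,
subject to $\int r^kdy\le V$. The optimum is $k(e^{H(f)}/V)^{2/k}$.

For $k\ge2$ the available region is a long thin tube, which does not contain a
dilated copy of the data. Our construction cuts the data into strips and lays
them end to end with a continuous version of the baker's map. The distortion is
confined to a set of very small probability.

\subsection{Flatness Correction}

Stochastic gradient descent with label noise implicitly penalizes the Hessian
trace \cite{DML,LWA}. Together with $L_2$-regularization, this motivates the
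penalized representation cost
\[
R_\gamma(f;L)=\inf\Big\{\|\theta\|^2+\frac{\gamma}{L}T(\theta):
\theta\text{ represents }f\Big\}.
\]
With this normalization, $\gamma\asymp1$ is the strength at which an NTK of
order $L$ competes with $R^{(1)}$.

\begin{cor}\label{cor:cost}
Let $\gamma\to\infty$ with $\gamma=o(L^{\frac{k+2}{3k}})$, and let
$c_*=(2\gamma)^{\frac{k}{k+2}}S(f)^{\frac{2}{k+2}}$. Then
\[
R_\gamma(f;L)=kL+(1+o(1))\,\frac{k+2}{2}\,c_* .
\]
Parameters that attain the infimum up to $o(c_*)$ satisfy
$\|\theta\|^2=kL+(1+o(1))c_*$ and $T(\theta)=(1+o(1))kL(S(f)/c_*)^{2/k}$.
\end{cor}

The new term lies between the rank term $kL$ and the correction $R^{(1)}$. It
is thus the entropy that decides between functions of equal rank. Three
properties follow from its definition:
\begin{enumerate}
\item $S(f)$ depends on $f$ only through the distribution of $f(x)$.
\item $e^{H(f)}$ is at most the $k$-dimensional volume of $f(\Omega)$, with
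equality for uniform outputs.
\item For an invertible matrix $A$, we have $S(x\mapsto Ax)=|\det A|\,S(id)$.
\end{enumerate}
By the first property, at leading order this bias does not see how irregularly
$f$ depends on its input. By the third, the least NTK of a linear map is
governed by the geometric mean of its singular values, where the linear
networks of \cite{G} give the arithmetic mean.

\section{Divergence of Flat Representations}

For balanced parameters with bounded excess norm, an $O(L)$ NTK keeps most
activations bounded \cite[Theorem~7]{J23}. One might expect a smaller NTK to
give a better bound. In fact it makes bounded activations impossible.

\begin{thm}\label{thm:diverge}
Let $c\to\infty$ with $c=o(L^{1/3})$, and for each $L$ let $\theta$ represent
$f$ with $\|\theta\|^2\le kL+c$.
\begin{enumerate}
\item Suppose that $T(\theta)\le\tau L$ with $\tau\to0$, and let
$a=o(\tau^{-k/2})$. For a random input $x$ and an independent uniform layer
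$\ell$, we have $\|\alpha_{\ell-1}(x)\|>e^{a}$ with probability tending to $1$.
\item Suppose that $T(\theta)\le(1+o(1))\,T(f;L,c)$, and fix $\eta\in(0,1)$.
Then all but $o(L)$ layers satisfy
\[
\E\|\alpha_{\ell-1}(x)\|^2>e^{(1-\eta)c/k}.
\]
\end{enumerate}
\end{thm}

The second statement applies to the near-minimizers of
Corollary~\ref{cor:cost}. Their mean squared activations are therefore at least
exponential in $\gamma^{k/(k+2)}$. This does not contradict
\cite[Theorem~7]{J23}, whose upper bound contains a factor $e^{c/k}$. It shows
that optimally flat networks are forced to reach that same exponent.

\section{Conclusion}

We have determined the least NTK trace that is compatible with a nearly minimal
parameter norm. It decreases as the power $-2/k$ of the excess norm, with a
constant given by the R\'enyi entropy of the outputs. The gain is obtained by
spreading the representations over exponentially different magnitudes, and this
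divergence cannot be avoided.

Some questions remain open. Both halves of the proof use $c=o(L^{1/3})$, and we
do not know the tradeoff for larger $c$. Our lower bound concerns the trace,
and the top eigenvalue could be of smaller order. Lastly, our results describe
the optimum of a regularizer over the whole input distribution, and we do not
show that a training algorithm reaches it.

\begin{thebibliography}{99}\small
\bibitem{Ba} K.~Ball. Volumes of sections of cubes and related problems. In
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376,
1989.
\bibitem{Be} W.~R.~Bennett. Spectra of quantized signals. \emph{Bell System
Tech.\ J.}\ 27, 1948.
\bibitem{Bu} J.~A.~Bucklew. Companding and random quantization in several
dimensions. \emph{IEEE Trans.\ Inform.\ Theory} 27, 1981.
\bibitem{DML} A.~Damian, T.~Ma, J.~D.~Lee. Label noise SGD provably prefers
flat global minimizers. \emph{NeurIPS}, 2021.
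\bibitem{G} K.~Gatmiry, Z.~Li, C.-Y.~Chuang, S.~Reddi, T.~Ma, S.~Jegelka. The
inductive bias of flatness regularization for deep matrix factorization.
arXiv:2306.13239, 2023.
\bibitem{J22} A.~Jacot. Implicit bias of large depth networks: a notion of rank
for nonlinear functions. \emph{ICLR}, 2023. arXiv:2209.15055.
\bibitem{J23} A.~Jacot. Bottleneck structure in learned features: low-dimension
vs regularity tradeoff. \emph{NeurIPS}, 2023. arXiv:2305.19008.
\bibitem{NTK} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel:
convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{JSWM} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, M.~Mondelli. Wide neural
networks trained with weight decay provably exhibit neural collapse.
arXiv:2410.04887, 2024.
\bibitem{KH} A.~Katok, B.~Hasselblatt. \emph{Introduction to the Modern Theory
of Dynamical Systems}. Cambridge University Press, 1995.
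\bibitem{LWA} Z.~Li, T.~Wang, S.~Arora. What happens after SGD reaches zero
loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{MC} P.~Marion, L.~Chizat. Deep linear networks for regression are
implicitly regularized towards flat minima. \emph{NeurIPS}, 2024.
\bibitem{Me} D.~Melzer. On the expressibility of piecewise-linear continuous
functions as the difference of two piecewise-linear convex functions.
\emph{Math.\ Programming Study} 29, 1986.
\bibitem{MS} \emph{Minimal sharpness of linear networks}. arXiv:2612.07630,
2026.
\bibitem{MM} R.~Mulayoff, T.~Michaeli. Unique properties of flat minima in deep
networks. \emph{ICML}, 2020.
\bibitem{OP} G.~Ongie, R.~Parhi. Representation costs in data science:
foundations and the quasi-Banach spaces of deep neural networks.
arXiv:2606.14954, 2026.
\bibitem{RS} C.~P.~Rourke, B.~J.~Sanderson. \emph{Introduction to
Piecewise-Linear Topology}. Springer, 1972.
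\bibitem{WLM} K.~Wen, Z.~Li, T.~Ma. Sharpness minimization algorithms do not
only minimize sharpness to achieve better generalization. arXiv:2307.11007,
2023.
\bibitem{Z} P.~L.~Zador. Asymptotic quantization error of continuous signals
and the quantization dimension. \emph{IEEE Trans.\ Inform.\ Theory} 28, 1982.
\end{thebibliography}

\newpage
\appendix

\section{Lower Bound}\label{app:lower}

We write $Z=Z(f)$ and $S=S(f)$, and $|G|$ for the volume of a set $G$. Fix
$\epsilon\in(0,\frac1{60})$. In this appendix, constants $C$ depend only on
$f$, $\Omega$, $p_{in}$ and $\epsilon$. Terms $o(\cdot)$ refer to $L\to\infty$,
and are uniform in $\theta$ and in the slice $s$ introduced next.

\subsection{Reduction to a Slice}

\begin{lem}\label{lem:slice}
There are a finite union $\Y\subset f(\Omega)$ of disjoint compact
$k$-dimensional cubes, a function $0\le\hat p\le p$ on $\Y$ with
$\int\hat p\ge1-\epsilon$ and $\int\hat p^\beta\ge Z-\epsilon$, and a constant
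$C$ with the following property. Call $s:\Y\to\Omega$ a \emph{slice} if it is
$C$-Lipschitz, affine on each cube, and $f\circ s=id$. For every bounded Borel
function $\phi\ge0$ on $\Omega$, some slice satisfies
\[
\int_{\Y}\hat p(y)\,\phi(s(y))\,dy\le\E\phi(x).
\]
\end{lem}

\begin{proof}
Cut $\Omega$ into full-dimensional convex polytopes $\Omega_i$ on which
$f(x)=A_ix+a_i$. For $\xi\in\ker A_i$ and $y$ in the $k$-plane
$\Pi_i=a_i+\operatorname{Im}A_i$, let $s_{i,\xi}(y)=A_i^+(y-a_i)+\xi$. A linear
change of variables gives
\[
p(y)=\sum_{i:\,y\in\Pi_i}|A_i|_+^{-1}\int_{\ker A_i}
(p_{in}1_{\Omega_i})(s_{i,\xi}(y))\,d\xi .
\]
Put a dyadic grid on each of the distinct planes, and keep the cubes that meet
no other plane. For such a cube $Q$, and each $i$ with $Q\subset\Pi_i$, set
\[
\pi_Q(i,\xi)=|A_i|_+^{-1}\inf_{y\in Q}(p_{in}1_{\Omega_i})(s_{i,\xi}(y)),
\qquad \hat p|_Q=\sum_i\int\pi_Q(i,\xi)\,d\xi .
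\]
The functions $p_{in}1_{\Omega_i}$ are continuous almost everywhere. By Fatou's
lemma, $\hat p\to p$ almost everywhere as the mesh tends to $0$. A fine grid
therefore gives the two integral bounds, strictly. Discard the cubes on which
$\hat p=0$, and shrink the others slightly so that they are disjoint.

The same change of variables shows that
\[
\E[\phi(x)1\{f(x)\in Q\}]\ge\sum_i\int\pi_Q(i,\xi)
\int_Q\phi(s_{i,\xi}(y))\,dy\,d\xi .
\]
Hence some $(i,\xi)$ with $\pi_Q(i,\xi)>0$ satisfies
$\int_Q\hat p\,\phi\circ s_{i,\xi}\le\E[\phi(x)1\{f(x)\in Q\}]$. Take
$s=s_{i,\xi}$ on $Q$. The Lipschitz constant of $s$ is bounded independently of
$\phi$, because the cubes are separated and $\Omega$ is bounded.
\end{proof}

\subsection{Alignment of the Layers}

Let $\theta$ represent $f$ with $\|\theta\|^2\le kL+c$, and let $s$ be a slice.
We view all network quantities as functions of $y\in\Y$, through $x=s(y)$. In
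orthonormal coordinates on the cubes, let $J_0=Js$ and
$J_\ell=J(\tilde\alpha_\ell\circ s)$. Outside a null set, which we discard,
\[
J_\ell=W_\ell D_{\ell-1}J_{\ell-1}.
\]
(The gradient of an FPLF vanishes almost everywhere on its zero set.) Since
$f\circ s=id$, the matrix $J_L$ has orthonormal columns, so every $J_\ell$ has
rank $k$. Let $v_\ell=|J_\ell|_+$. Then $v_L=1$ and $|\log v_0|\le C$. We
define
\begin{equation}\label{eq:defect}
\Delta_\ell(y)=\|W_\ell\|_F^2+\|b_\ell\|^2-k-2\log\frac{v_\ell}{v_{\ell-1}},
\qquad\text{so that}\qquad\sum_{\ell=1}^L\Delta_\ell(y)\le c':=c+C .
\end{equation}

\begin{lem}\label{lem:align}
There are orthonormal bases $V_\ell(y)$ of $\operatorname{Im}J_\ell(y)$,
written as matrices with $k$ columns, such that
\[
\|W_\ell-V_\ell V_{\ell-1}^TD_{\ell-1}\|_F^2+\|(I-D_{\ell-1})V_{\ell-1}\|_F^2
+\|b_\ell\|^2\le\Delta_\ell .
\]
\end{lem}

\begin{proof}
Choose any $V_0$, and define $V_\ell$ by the polar decomposition
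$W_\ell D_{\ell-1}V_{\ell-1}=V_\ell P$. Here $P$ is positive definite and
$\det P=v_\ell/v_{\ell-1}$. The first two terms add up to
$\|W_\ell\|_F^2-2\Tr P+k$, and $\Tr P\ge k+\log\det P$.
\end{proof}

We record three consequences. First, $\Delta_\ell\ge0$ and
$\|W_\ell\|_{op}\le1+\sqrt{\Delta_\ell}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
\prod_{\ell=1}^L\max\{1,\|W_\ell\|_{op}\}\le e^{\sqrt{Lc'}} .
\end{equation}
Second, $2\log(v_\ell/v_0)+\sum_{j\le\ell}\Delta_j$ does not depend on $y$. So
there are numbers $v_\ell^\pm>0$ with
\begin{equation}\label{eq:range}
v_\ell^-\le v_\ell(y)\le v_\ell^+,\qquad\log(v_\ell^+/v_\ell^-)\le c/2+C .
\end{equation}
Third, $B_\ell J_\ell=J_L$ gives $|B_\ell V_\ell|_+=1/v_\ell$. The
arithmetic-geometric mean inequality then gives
$\|B_\ell\|_F^2\ge kv_\ell^{-2/k}$, that is,
\begin{equation}\label{eq:amgm}
(k/\tau_\ell)^{k/2}\le v_\ell/\rho_\ell^k .
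\end{equation}

\subsection{Volume of a Layer}

We use the geometric Brascamp--Lieb inequality \cite{Ba}. If unit vectors
$e_i\in\R^k$ and weights $w_i>0$ satisfy $\sum_iw_ie_ie_i^T=I_k$, then for all
integrable $\psi_i\ge0$,
\[
\int_{\R^k}\prod_i\psi_i(e_i^Tz)^{w_i}\,dz\le
\prod_i\Big(\int_\R\psi_i\Big)^{w_i}.
\]

\begin{lem}\label{lem:BL}
Let $U$ have $k$ orthonormal columns, and let
$N(z)^2=\|z\|^2+\epsilon^{-1}\|\sigma(-Uz)\|^2$. Then
$|\{N\le1\}|\le2^{-k}\omega_k(1+\sqrt\epsilon)^k$.
\end{lem}

\begin{proof}
Write the non-zero rows of $U$ as $\sqrt{w_i}\,e_i^T$, so that
$\sum_iw_ie_ie_i^T=I_k$ and $\sum_iw_i=k$. Then
$e^{-N(z)^2}=\prod_i\psi(e_i^Tz)^{w_i}$ for
$\psi(t)=e^{-t^2-\sigma(-t)^2/\epsilon}$, and
$\int\psi\le\frac{\sqrt\pi}{2}(1+\sqrt\epsilon)$. Since $N$ is positively
homogeneous, $\int e^{-N^2}=\pi^{k/2}|\{N\le1\}|/\omega_k$.
\end{proof}

Let
$\kappa=2^{-k}\omega_k\big((1+\sqrt\epsilon)\sqrt{1+54\epsilon}/(1-3\epsilon)\big)^k$,
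which tends to $2^{-k}\omega_k$ as $\epsilon\to0$.

\begin{prop}\label{prop:volume}
Let $c\to\infty$ with $c=o(L^{1/3})$. There are sets $G_\ell\subset\Y$ with
$\sum_\ell|\Y\setminus G_\ell|=o(L)$ such that, for all $t>0$ and all
$0<t_1\le t_2$,
\begin{align}
\int_{G_\ell\cap\{\rho_\ell^k\le t\}}v_\ell\,dy&\le\kappa t,\label{eq:vol}\\
\int_{G_\ell\cap\{t_1\le\rho_\ell^k\le t_2\}}(k/\tau_\ell)^{k/2}\,dy
&\le\kappa\Big(1+\log\frac{t_2}{t_1}\Big).\label{eq:logvol}
\end{align}
\end{prop}

\begin{proof}
(1) \emph{The sets.} Let $m=\lceil2\sqrt{Lc'}\rceil$. For $m<\ell<L$, let
$G_\ell$ be the set of $y$ with $\Delta_j(y)\le\epsilon^2$ for all
$j\in[\ell-m,\ell+1]$. For the other $\ell$, let $G_\ell$ be empty. By
\eqref{eq:defect}, each $y$ is missing from at most
$(m+2)(1+c'/\epsilon^2)=O(\sqrt{Lc^3})=o(L)$ of these sets.

Fix $\ell$ with $G_\ell\ne\emptyset$. Choose $y_0\in G_\ell$ and set
$U_j=V_j(y_0)$. For $y\in G_\ell$ and $j\in[\ell-m,\ell]$,
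Lemma~\ref{lem:align} gives $\|W_j-V_jV_{j-1}^T\|_F\le\sqrt2\epsilon$ and
$\|(I-D_j)V_j\|_F\le\epsilon$. Comparing the first bound at $y$ and at $y_0$,
we obtain
\begin{equation}\label{eq:frames}
\|U_j-V_jV_{j-1}^TU_{j-1}\|_F\le3\epsilon,\qquad
\|(I-D_j(y))U_j\|_F\le4\epsilon .
\end{equation}
We study the map $z(y)=U_\ell^T\tilde\alpha_\ell(s(y))\in\R^k$.

(2) \emph{The map $z$ is injective on $G_\ell$.} Let $y,y'\in G_\ell$, and let
$\xi_j=\tilde\alpha_j(s(y))-\tilde\alpha_j(s(y'))$. Then
$\xi_{j+1}=W_{j+1}\bar D_j\xi_j$, where $\bar D_j$ is diagonal with entries in
$[0,1]$, equal to $1$ at the neurons that are active for both points. For
$\ell-m\le j<\ell$, \eqref{eq:frames} gives
$\|(I-\bar D_j)U_j\|_F\le8\epsilon$, and therefore
\begin{equation}\label{eq:secant}
\|\xi_{j+1}-U_{j+1}U_j^T\xi_j\|\le10\epsilon\|\xi_j\| .
\end{equation}
Call $\xi_j$ horizontal if $\|U_j^T\xi_j\|>\frac12\|\xi_j\|$. If $\xi_j$ is
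horizontal, then \eqref{eq:secant} gives
\[
\|U_{j+1}^T\xi_{j+1}\|\ge(1-20\epsilon)\|U_j^T\xi_j\|,\qquad
\|\xi_{j+1}\|\le(1+20\epsilon)\|U_j^T\xi_j\|,
\]
so $\xi_{j+1}$ is horizontal too. If $\xi_{j+1}$ is not horizontal, then
\[
\|\xi_{j+1}\|\le2\|(I-U_{j+1}U_{j+1}^T)\xi_{j+1}\|\le20\epsilon\|\xi_j\|
\le e^{-1}\|\xi_j\| .
\]
Now suppose that $z(y)=z(y')$. Then $\xi_\ell$ is not horizontal, so none of
$\xi_{\ell-m},\dots,\xi_\ell$ is, and
$\|\xi_\ell\|\le e^{-m}\|\xi_{\ell-m}\|$. Using \eqref{eq:lip} for the
remaining layers,
\[
\|y-y'\|=\|\xi_L\|\le e^{\sqrt{Lc'}-m}\|s(y)-s(y')\|
\le Ce^{-\sqrt{Lc'}}\|y-y'\| .
\]
For large $L$ this forces $y=y'$.

(3) \emph{The image of $z$.} Let $y\in G_\ell$. We have
$\|\tilde\alpha_\ell-U_\ell U_{\ell-1}^T\alpha_{\ell-1}\|
\le\sqrt2\epsilon\|\alpha_{\ell-1}\|+\epsilon\le2\epsilon\rho_\ell$. Hence
$\|z\|\le(1+2\epsilon)\rho_\ell$ and
$\|\tilde\alpha_\ell-U_\ell z\|\le2\epsilon\rho_\ell$. The vector
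$D_\ell\tilde\alpha_\ell$ is non-negative, so by \eqref{eq:frames}
\[
\|\sigma(-U_\ell z)\|\le\|U_\ell z-D_\ell\tilde\alpha_\ell\|
\le\|(I-D_\ell)U_\ell z\|+\|U_\ell z-\tilde\alpha_\ell\|\le7\epsilon\rho_\ell .
\]
With $U=U_\ell$ in Lemma~\ref{lem:BL}, this gives
$N(z)^2\le(1+54\epsilon)\rho_\ell^2$.

(4) \emph{Change of variables.} The first bound in \eqref{eq:frames} gives
$\|I-(U_\ell^TV_\ell)(V_{\ell-1}^TU_{\ell-1})\|_{op}\le3\epsilon$. So the
singular values of $U_\ell^TV_\ell$ are at least $1-3\epsilon$, and
$|\det Jz|\ge(1-3\epsilon)^kv_\ell$. By (2), the integral of $|\det Jz|$ over
$G_\ell\cap\{\rho_\ell^k\le t\}$ is the volume of the image of this set. Step
(3) and Lemma~\ref{lem:BL} bound that volume, which proves \eqref{eq:vol}.
Finally, \eqref{eq:logvol} follows from \eqref{eq:amgm} and \eqref{eq:vol} by
writing $\rho_\ell^{-k}=t_2^{-1}+\int_{\rho_\ell^k}^{t_2}t^{-2}dt$ and
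exchanging the integrals.
\end{proof}

\subsection{Summing over the Layers}

The case $c_0=c$ of the next proposition is the lower bound of
Theorem~\ref{thm:main}.

\begin{prop}\label{prop:lower}
Let $c_0\le c$ with $c_0\to\infty$ and $c=o(L^{1/3})$. Let $\theta$ represent
$f$ with $\|\theta\|^2\le kL+c$, and let $L_0$ be the number of layers with
$\E\|\alpha_{\ell-1}\|^2\le e^{c_0/k}$. Then
\[
T(\theta)\ge kL_0\Big(\frac{S}{c_0}\Big)^{2/k}
+k(L-L_0)\Big(\frac{S}{c}\Big)^{2/k}-o(Lc_0^{-2/k}).
\]
\end{prop}

\begin{proof}
Call these $L_0$ layers small. For a small layer let
$\phi_\ell=\tau_\ell+c_0^{-3}e^{-c_0/k}\rho_\ell^2$ and $c_\ell=c_0$. For the
other layers let $\phi_\ell=\tau_\ell$ and $c_\ell=c$. Lemma~\ref{lem:slice}
gives a slice on which
\begin{equation}\label{eq:sum}
\sum_\ell\int\hat p\,\phi_\ell\,dy\le T(\theta)+2Lc_0^{-3}.
\end{equation}
We claim that there are sets $G_\ell'\subset G_\ell$ with
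$|G_\ell\setminus G_\ell'|\le\kappa\epsilon$ and
\begin{equation}\label{eq:capacity}
\int_{G_\ell'}(k/\phi_\ell)^{k/2}\,dy\le(1+o(1))\,\kappa c_\ell/2 .
\end{equation}
For a small layer, take $t_1=1$ and $t_2=(kc_0^3e^{c_0/k})^{k/2}$. For the
other layers, take $t_1=\epsilon v_\ell^-$ and $t_2=v_\ell^+$. Let
$G_\ell'=G_\ell\cap\{\rho_\ell^k\ge t_1\}$. In the first case nothing is
removed, since $\rho_\ell\ge1$. In the second, \eqref{eq:vol} shows that the
removed volume is at most $\kappa\epsilon$. Where $\rho_\ell^k>t_2$, the
integrand is at most $1$, by the definition of $\phi_\ell$ in the first case
and by \eqref{eq:amgm} in the second. The rest of the integral is bounded by
\eqref{eq:logvol}. In both cases $\log(t_2/t_1)\le(1+o(1))c_\ell/2$, using
\eqref{eq:range} in the second. This proves the claim.

By H\"older's inequality,
\[
\int_{G_\ell'}\hat p^\beta\le\Big(\int\hat p\,\frac{\phi_\ell}{k}\Big)^{\beta}
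\Big(\int_{G_\ell'}(k/\phi_\ell)^{k/2}\Big)^{1-\beta}.
\]
All but $o(L)$ layers have $|\Y\setminus G_\ell|\le\epsilon$. For these, the
left side is at least
$Z_\epsilon=Z-\epsilon-(1+\kappa)\epsilon\sup p^\beta$, which is positive for
small $\epsilon$. With \eqref{eq:capacity}, we get
\[
\int\hat p\,\phi_\ell\,dy\ge(1-o(1))\,k
\bigg(\frac{2Z_\epsilon^{(k+2)/2}}{\kappa c_\ell}\bigg)^{2/k}.
\]
Insert this in \eqref{eq:sum}, and note that $c_0^{-3}=o(c_0^{-2/k})$. The
result follows because $2Z_\epsilon^{(k+2)/2}/\kappa\to S$ as $\epsilon\to0$.
\end{proof}

\section{Upper Bound}\label{app:upper}

In this appendix a \emph{homeomorphism} is a bijective FPLF. Its inverse is
again an FPLF. We fix a small $\delta>0$ and let an integer $n$ tend to
infinity. Constants in $O(\delta)$ and $O(\delta^3)$ depend only on $k$. All
other constants may depend on $\delta$ and $f$, but not on $n$ or $L$.

The network will compute $g$, encode $w=g(x)$ by a sequence of homeomorphisms,
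copy the result through most of its layers, undo the encoding, and apply $h$.
We first construct the homeomorphisms.

\subsection{Packing}

\begin{lem}\label{lem:pack}
Let $P\subset\R^d$ be a closed cube, cut by a regular grid whose cells are
grouped into sets $P_i$. Let $K$ be an open cube containing disjoint open boxes
$K_i$, and let $A_i$ be positive definite matrices with
$|K_i|>|P_i|\det A_i$. If $d=1$, assume that the $P_i$ and the $K_i$ are
intervals in the same order. There is a $\Lambda$ such that, for every
$\zeta\in(0,\frac12)$, some homeomorphism $F$ of $\R^d$ satisfies:
\begin{enumerate}
\item $F(P)\subset K$, and $F^{-1}$ is $\Lambda$-Lipschitz;
\item $F(w)\in K_i$ and $JF(w)=A_i/(1-\zeta)$ for all $w\in P_i$ outside a set
of volume at most $d\zeta|P_i|$.
\end{enumerate}
\end{lem}

\begin{proof}
Refine the grid until each $K_i$ contains disjoint closed translates of $A_iQ$,
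one for each cell $Q\subset P_i$. Call these the targets. Let $\frac12Q$ be the
concentric cube of half the side. We first find a homeomorphism $F_0$ with
$F_0(P)\subset K$ that maps each $\frac12Q$ onto its target with Jacobian
$2A_i$. For $d=1$, take the targets in order and interpolate linearly.

For $d\ge2$, start with a homothety that sends $P$ into a part of $K$ free of
targets. Then move the images of the cubes $\frac12Q$ one at a time, treating
the others as obstacles. The complement in $K$ of finitely many disjoint
compact convex subsets is connected. So the current affine embedding of a cube
can be joined to the desired one by a path of affine embeddings that avoids the
obstacles: shrink it, move it, deform it, and inflate it. The path stays at
$\ell^\infty$ distance more than some $r>0$ from the obstacles and from
$\partial K$. Cut it into short steps, each of which applies an affine map $a$
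close to the identity to a parallelepiped $Q'$. Clip each coordinate of
$a(w)-w$ at $\pm\frac12\sigma(r-\operatorname{dist}_\infty(w,Q'))$. The
resulting FPLF is $\frac12$-Lipschitz for $\ell^\infty$, equals $a-id$ on $Q'$,
and vanishes on the obstacles and outside $K$. Adding the identity gives a
homeomorphism that performs the step.

Now let $F=F_0\circ G_\zeta$, where $G_\zeta$ acts on each coordinate as
follows. It fixes the grid points, maps the middle fraction $1-\zeta$ of each
grid interval linearly onto its middle half, is linear on the two remaining
pieces, and is the identity beyond the grid. All its slopes are at least
$\frac12$, and $F_0$ does not depend on $\zeta$. Both properties follow.
\end{proof}

We use this lemma twice: to allocate volume to the outputs, and to parametrize
the positive orthant.

\begin{lem}\label{lem:labels}
There is a homeomorphism $F$ of $\R^k$ with $F(g(\Omega))\subset(0,1)^k$ such
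that, for $w=g(x)$, the point $F(w)$ has a bounded density and
\[
\E\|Jh(w)JF(w)^{-1}\|_F^2\le(1+\delta)\,kZ^{(k+2)/k}.
\]
\end{lem}

\begin{proof}
By (A1), $w$ has a bounded density $q$, and $Jh$ has rank $k$ almost everywhere
on $\{q>0\}$. By the injectivity of $h$, we have $p\circ h=q/|Jh|_+$ there, so
$Z=\int q^\beta|Jh|_+^{1-\beta}dw$. On a cube $P\supset g(\Omega)$, define the
bounded matrix field
\[
A=Z^{-1/k}\,(q/|Jh|_+)^{1/(k+2)}\,(Jh^TJh)^{1/2},
\]
with $A=0$ where $q=0$. Then $\int_P\det A=1$ and
$\E\|Jh\,A^{-1}\|_F^2=kZ^{(k+2)/k}$.

Add a small multiple of the identity to $A$, which can only decrease this
expectation. Then average $A$ over the cells $P_i$ of a fine grid, and multiply
it by a constant slightly below $1$. By bounded convergence, we obtain positive
definite $A_i$ with $\sum_i|P_i|\det A_i<1$, for which the expectation is at
most $(1+\frac\delta2)kZ^{(k+2)/k}$. Apply Lemma~\ref{lem:pack} with slabs
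$K_i$ of $K=(0,1)^k$. The exceptional set contributes $O(\Lambda^2\zeta)$ to
the expectation, so a small $\zeta$ gives the bound. The density of $F(w)$ is
bounded because $F^{-1}$ is Lipschitz.
\end{proof}

For $u\in\R^k$, let $e^u$ be the coordinatewise exponential and
$\mathcal D(u)=\diag(e^u)/\|e^u\|$. The positive part of the unit sphere has
area $k2^{-k}\omega_k$. For $k\ge2$, define $\lambda$ by
$\lambda^{k-1}=(1-\delta)k2^{-k}\omega_k$.

\begin{lem}\label{lem:polar}
Let $k\ge2$. There is a $\Lambda$ such that, for every $\zeta>0$, there are an
FPLF $\psi:\R^{k-1}\to\R$ and a homeomorphism $\tilde F:\R^{k-1}\to\one^\perp$
for which
\[
\Gamma(X,Y)=(\lambda X+\psi(Y))\one+\tilde F(Y)
\]
has the following properties. Its coordinates are positive for $X\ge0$ and
$Y\in[0,1]^{k-1}$. The norm $\|(\mathcal D(\Gamma)J\Gamma)^{-1}\|_{op}$ depends
only on $Y$. It is at most $\Lambda$ almost everywhere on $[0,1]^{k-1}$, and at
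most $(1+\delta)/\lambda$ outside a subset of volume $\zeta$.
\end{lem}

\begin{proof}
Use orthonormal coordinates on $\one^\perp$. The map $\nu(v)=e^v/\|e^v\|$ is a
diffeomorphism from $\one^\perp$ onto the positive part of the sphere. Let
$G=J\nu^TJ\nu$, and choose an open cube $K$ with
$\int_K\sqrt{\det G}>\lambda^{k-1}$. Cut $K$ into small cubes $K_i$ with
centers $v_i$, and let $A_i=\lambda G(v_i)^{-1/2}$. Then
$\sum_i|K_i|/\det A_i>1$. We can therefore group the cells of a fine grid on
$[0,1]^{k-1}$ so that Lemma~\ref{lem:pack} applies. Let $\tilde F$ be the map
it gives, with an exceptional set of volume at most $\zeta$.

Let $\varphi(v)=\log\|e^v\|$, and let $\hat\varphi$ be an FPLF for which
$\varepsilon=\nabla\varphi-\nabla\hat\varphi$ is uniformly small on $K$. Take
$\psi=-\hat\varphi\circ\tilde F$, plus a constant that makes $\Gamma$ positive.
Differentiating $e^{v-\varphi(v)\one}=\nu(v)$ shows that, at $v=\tilde F(Y)$,
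\[
\mathcal D(\Gamma)J\Gamma=\begin{pmatrix}\nu&J\nu\end{pmatrix}
\begin{pmatrix}1&\varepsilon^T\\0&I\end{pmatrix}
\begin{pmatrix}\lambda&0\\0&J\tilde F\end{pmatrix}.
\]
The first factor has Gram matrix $\diag(1,G)$. All three factors thus have
inverses bounded independently of $\zeta$. Outside the exceptional set,
$v\in K_i$ and $J\tilde F$ is $A_i$ times a scalar in $[1,2]$. The least
singular value of the product is then at least $\lambda/(1+\delta)$, provided
that the $K_i$ and $\varepsilon$ were taken small enough.
\end{proof}

For $k=1$ there is no variable $Y$, and we take $\lambda=1$ and
$\Gamma(X)=X+1$.

\subsection{From a Cube to a Tube}

We build the network from subnetworks, which we call blocks. A block is
\emph{bounded} if it computes an FPLF that does not depend on $n$, followed by
a linear map with bounded entries. A block is \emph{shallow} if it has two
layers and $O(n)$ bounded parameters.

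\begin{lem}\label{lem:baker}
Let $k\ge2$. There are a homeomorphism $\mathcal B_n$ of $\R^k$ that maps
$[0,1]^k$ into itself, and a set $\mathcal E_n\subset[0,1]^k$ of volume at most
$n^{-3k}$, such that:
\begin{enumerate}
\item On $[0,1]^k\setminus\mathcal E_n$, the Jacobian $J\mathcal B_n$ is
diagonal. Its first entry is $(1-\delta)^{k-1}n^{1-k}$, and the others are at
least $(1-\delta)n$.
\item $\mathcal B_n$ is a composition of $O(\log n)$ homeomorphisms. On bounded
sets, these and their inverses are computed by shallow blocks. Each partial
composition is $O(1)$ on $[0,1]^k$ and has an $O(n^{k-1})$-Lipschitz inverse.
\end{enumerate}
\end{lem}

\begin{proof}
Call the intervals $[\frac{j-\zeta}{n},\frac jn]$, for $j=1,\dots,n$, the
$\zeta$-gaps. For $\zeta\le\delta/2$, consider the homeomorphism of $\R$ that
maps each $\zeta$-gap linearly onto the corresponding $2\zeta$-gap, is linear
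on the remaining intervals of $[0,1]$, and is the identity outside $[0,1]$. It
has $O(n)$ pieces, with slopes in $[\frac12,2]$. We apply $O(\log n)$ such
doublings to the coordinates $2,\dots,k$, so as to open the $\zeta_n$-gaps into
$\delta$-gaps, for some $\zeta_n\le n^{-3k}/k$. The partial compositions have
slopes at least $1-\delta$. Let $\mathcal E_n$ consist of the boundary of the
cube and of the points with one of these coordinates in a $\zeta_n$-gap.

Let $\Sigma$ be the staircase that equals $\frac jn$ on
$[\frac jn,\frac{j+1-\delta}{n}]$ for $j=0,\dots,n-1$, is linear between these
plateaus, and is constant beyond them. It is $\delta^{-1}$-Lipschitz, and
$0\le y-\Sigma(y)\le\frac1n$ on $[0,1]$. Let $\chi$ have slope $1$ on
$[0,1-\delta]$ and slope $\delta/3$ elsewhere, with $\chi(-1)=0$. Then
$\chi([-1,2])\subset[0,1]$.

For $i=2,\dots,k$ in turn, replace the pair $(X,y)$ formed by the first and the
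$i$-th coordinates with
\[
X'=\frac{1-\delta}{n}X+\Sigma(y),\qquad y'=\chi\big(n(y-\Sigma(X'))\big).
\]
If $(X,y)\in[0,1]^2$, then $X'\in[0,1]$ and $|X'-y|\le\frac1n$. So the argument
of $\chi$ lies in $[-1,2]$, and $y'\in[0,1]$. If $y$ is on a plateau, then $X'$
is on the same plateau, and the Jacobian of the replacement is
$\diag(\frac{1-\delta}{n},n)$. This proves the first claim.

Each replacement consists of a contraction of one coordinate by
$\frac{1-\delta}{n}$, two shears by $\pm\Sigma$, a dilation of one coordinate
by $n$, and the map $\chi$. We split the two scalings into $O(\log n)$ equal
factors in $[\frac12,2]$. The inverse of the contraction is $O(n)$-Lipschitz,
and the other inverses are $O(1)$-Lipschitz. This proves the second claim.
\end{proof}

For $k=1$ we take $\mathcal B_n=id$ and $\mathcal E_n=\emptyset$.

\subsection{Exponentiation}

We need an exponential whose excess norm is essentially twice the logarithm of
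its largest slope. Large biases are too expensive. We therefore keep a single
small threshold, and let the data drift across it. For $\mu=1+\delta$ and an
integer $M\ge1/\delta$, let
\[
\Phi(t)=t+\frac\delta M+\delta\,\sigma(t-\delta).
\]

\begin{lem}\label{lem:exp}
On positive inputs, $\Phi$ and $\Phi^{-1}$ are computed by two-layer networks
of squared norms $2+2\delta+O(\delta^3)$ and $2+O(\delta^3)$. Moreover, let
$t=\frac{\delta u}{M\log\mu}$ with $0<u<M\log\mu$, and let
$i=M-\lfloor u/\log\mu\rfloor$. For almost every $u$, the iterates of $\Phi$
satisfy
\begin{equation}\label{eq:iterates}
(\Phi^j)'(t)=\mu^{\max\{j-i,0\}},\qquad
0<\Phi^j(t)\le\delta+\frac\mu M(\Phi^j)'(t).
\end{equation}
\end{lem}

\begin{proof}
With $s_0=\delta+\delta/M$, we have on positive inputs
\begin{align*}
\Phi(t)&=\sigma(t)+\sqrt\delta\,\sigma\big(\sqrt\delta(t-\delta)\big)
+\delta/M,\\
\Phi^{-1}(s)&=\mu^{-1/2}\sigma(\mu^{-1/2}s)
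-\sqrt{\delta/\mu}\;\sigma\big(\sqrt{\delta/\mu}\,(s_0-s)\big)+\delta-s_0/\mu .
\end{align*}
The squared weights add up to $2+2\delta$ and to $(2+2\delta)/\mu=2$. The
squared biases are $O(\delta^3)$.

The first $i$ iterations are translations by $\delta/M$, and they bring $t$ to
$[\delta,\delta+\delta/M)$. Above $\delta$ we have $\Phi(t)-t_*=\mu(t-t_*)$,
where $t_*=\delta-1/M$. Since $0<\Phi^i(t)-t_*<\mu/M$, this gives
\eqref{eq:iterates}.
\end{proof}

\subsection{Assembling the Network}

\begin{prop}[Upper bound of Theorem~\ref{thm:main}]
If $c\to\infty$ and $c=o(L^{1/3})$, then
$T(f;L,c)\le(1+o(1))\,kL(S/c)^{2/k}$.
\end{prop}

\begin{proof}
(1) \emph{The encoding.} Fix $F$ from Lemma~\ref{lem:labels}. Then fix $\Gamma$
from Lemma~\ref{lem:polar}, for a value of $\zeta$ that is chosen in step (5)
and does not depend on $n$. Define
\[
w=g(x),\qquad(X,Y)=\mathcal B_n(F(w)),\qquad u=\Gamma(n^kX,Y).
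\]
The coordinates of $u$ lie in $(0,\lambda n^k+C)$, and they differ from one
another by $O(1)$. Let $M=\lceil(\lambda n^k+C)/\log\mu\rceil$,
$M'=\lceil(1+\delta)M\rceil$ and
$\varepsilon_n=\frac{\delta}{M\log\mu}\asymp n^{-k}$. Set
\[
t=\varepsilon_nu\in(0,\delta)^k,\qquad z=\Phi^{M'}(t),
\]
where $\Phi$ acts coordinatewise. We split the map $(X,Y)\mapsto t$ as follows.
We first form
$(\varepsilon_n\lambda n^kX+\varepsilon_n\psi(Y),\,\tilde F(Y))$. We then
multiply the second component by $\varepsilon_n$, in $O(\log n)$ steps. We end
with $(X,v)\mapsto X\one+v$. These maps and their inverses are bounded blocks.

(2) \emph{The network.} It consists of a block for $g$, one block for each
homeomorphism above, layers with $W_\ell=I_k$ and $b_\ell=0$ that copy $z$, the
inverse blocks in reverse order, and a block for $h$. Apart from the blocks for
$\Phi^{\pm1}$, all blocks have bounded inputs and outputs. Where necessary, we
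add a constant to an intermediate output to make it positive, and subtract it
in the next block. The ReLU between two blocks then acts as the identity. The
blocks for $\Phi^{\pm1}$ need no such shift. The network represents $f$
exactly.

We can arrange that almost surely no hidden pre-activation vanishes. For the
two-layer blocks this holds because their inputs have densities. For a bounded
block, write each coordinate of its FPLF as a difference of two maxima of
distinct affine functions \cite{Me}. Compute each maximum one term at a time
through $\max\{a,b\}=a+\sigma(b-a)$, and carry all other values on neurons
shifted to be positive.

For an intermediate state $v$, let $B(v)$ be the Jacobian of the output with
respect to $v$. The rest of the network recovers $w$ from $v$ and applies $h$,
and $v$ has a density. So almost surely
$B(v)=Jh(w)\,\partial w/\partial v$, on the encoding and on the decoding side
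alike. By \eqref{eq:ntk}, a two-layer block with parameters $\vartheta$
contributes at most
\begin{equation}\label{eq:block}
(1+2\|\vartheta\|^2)(1+\|v_{in}\|^2)\|B(v_{out})\|_F^2
\end{equation}
to the NTK trace. A bounded block contributes $O(\|B(v_{out})\|_F^2)$.

(3) \emph{The norm.} There are $O(\log n)$ bounded blocks and, if $k\ge2$,
$O(\log n)$ shallow ones. Their total squared norm is $o(n^k)$. By
Lemma~\ref{lem:exp}, the blocks for $\Phi^{\pm1}$ exceed $k$ per layer by a
total of $kM'(2\delta+O(\delta^3))$. Since $\log\mu=\delta(1+O(\delta))$, there
is a constant $C_k$, depending only on $k$, such that for large $n$
\begin{equation}\label{eq:norm}
\|\theta\|^2\le kL+(1+C_k\delta)\,2k\lambda n^k .
\end{equation}

(4) \emph{The NTK of the blocks.} Let $\mathcal A$ be the event
$F(w)\notin\mathcal E_n$. Its complement has probability $O(n^{-3k})$. By
Lemma~\ref{lem:baker},
\begin{equation}\label{eq:tube}
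\Big\|\frac{\partial F(w)}{\partial(n^kX,Y)}\Big\|_{op}
\le\frac{(1-\delta)^{1-k}}{n}\ \text{ on }\mathcal A,
\qquad\text{and this norm is always }O(n^{k-1}).
\end{equation}
At the states up to $(X,Y)$, the same lemma gives $\|B\|_F=O(n^{k-1})$. The
Jacobian of $(n^kX,Y)$ with respect to each later state up to $t$ is $O(n^k)$.
At these states, $\|B\|_F$ is thus $O(n^{k-1})$ on $\mathcal A$ and
$O(n^{2k-1})$ elsewhere. Hence $\E\|B\|_F^2=O(n^{2k-2})$ at all states up to
and including $t$. The bounded and shallow blocks therefore contribute
$o(n^k)\cdot O(n^{2k-2})$ to $T(\theta)$.

Now let $z^{(j)}=\Phi^j(t)$. The coordinates of $u$ differ by $O(1)$. By
\eqref{eq:iterates}, the $k$ derivatives $(\Phi^j)'(t_a)$ are then within a
constant factor of their minimum $d_j\ge1$. It follows that
$1+\|z^{(j)}\|^2=O(d_j^2)$, while $\|B(z^{(j)})\|_F\le\|B(t)\|_F/d_j$ and
$1\le d_{j+1}/d_j\le\mu$. By \eqref{eq:block}, each of the $2M'=O(n^k)$ blocks
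for $\Phi^{\pm1}$ contributes $O(\|B(t)\|_F^2)$. All blocks together contribute
$O(n^{3k-2})$ to $T(\theta)$.

(5) \emph{The NTK of a copying layer.} Let $r=\mu^{M'-M}\|e^u\|/M$, which tends
to infinity uniformly in $x$. By \eqref{eq:iterates}, the derivative
$(\Phi^{M'})'(t_a)$ lies between $\mu^{M'-M-1}e^{u_a}$ and $\mu^{M'-M}e^{u_a}$.
Since $\varepsilon_n\ge1/M$, we get
\[
\sqrt{1+\|z\|^2}\le(1+o(1))\,\mu r,\qquad
\frac{\partial z_a}{\partial u_a}\ge\frac r\mu\,\frac{e^{u_a}}{\|e^u\|}.
\]
The contribution $(1+\|z\|^2)\|B(z)\|_F^2$ of a copying layer is therefore at
most $(1+o(1))\mu^4\|B(u)\mathcal D(u)^{-1}\|_F^2$, where
\[
B(u)\mathcal D(u)^{-1}=Jh\,JF^{-1}\cdot
\frac{\partial F(w)}{\partial(n^kX,Y)}\cdot(\mathcal D(\Gamma)J\Gamma)^{-1}.
\]
We bound the mean square of this matrix on three events. By \eqref{eq:tube},
the complement of $\mathcal A$ contributes $O(n^{-3k}n^{2k-2})=o(n^{-2})$.

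Next, $\det J\mathcal B_n\ge(1-\delta)^{2k-2}$ on $\mathcal A$, and $F(w)$ has
a bounded density. So the event that $\mathcal A$ holds and $Y$ lies in the
exceptional set of Lemma~\ref{lem:polar} has probability $O(\zeta)$. It
contributes $O(\Lambda^2\zeta n^{-2})$, with a constant that does not depend on
$\zeta$. We choose $\zeta$ so that this is at most
$\delta kZ^{(k+2)/k}(\lambda n)^{-2}$.

On the remaining event, the three factors are bounded by
Lemma~\ref{lem:labels}, by \eqref{eq:tube} and by Lemma~\ref{lem:polar}. Adding
up at most $L$ copying layers and the blocks, we obtain for large $n$
\begin{equation}\label{eq:total}
T(\theta)\le(1+O(\delta))\,\frac{kLZ^{(k+2)/k}}{(\lambda n)^2}+O(n^{3k-2}).
\end{equation}

(6) \emph{The choice of $n$.} Take the largest $n$ for which the excess in
\eqref{eq:norm} is at most $c$. The blocks then use $O(c)=o(L)$ layers, so the
network fits in depth $L$. Moreover, for large $c$,
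\[
(\lambda n)^k=\lambda^{k-1}\cdot\lambda n^k
\ge(1-O(\delta))\,2^{-k-1}\omega_kc .
\]
The first term of \eqref{eq:total} is thus at most
$(1+O(\delta))kL(S/c)^{2/k}$. The second is $O(c^{3-2/k})=o(Lc^{-2/k})$. Since
$\delta$ is arbitrary, the proposition follows.
\end{proof}

\section{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
We have $c_*\to\infty$, $c_*=o(L^{1/3})$ and
$\gamma k(S/c_*)^{2/k}=\frac k2c_*$. Theorem~\ref{thm:main} with $c=c_*$ gives
the upper bound.

Consider any parameters whose objective is at most
$kL+(1+o(1))\frac{k+2}{2}c_*$. Their excess norm $\|\theta\|^2-kL$ is at most
$O(c_*)$. It is also at least $-C$, because the terms $\Delta_\ell$ of
\eqref{eq:defect} are non-negative. Pass to a subsequence along which
$(\|\theta\|^2-kL)/c_*$ converges to some $a\ge0$. For each $a'>a$,
Theorem~\ref{thm:main} with $c=a'c_*$ shows that the objective is at least
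\[
kL+\Big(a+\frac k2\,a'^{-2/k}-o(1)\Big)c_* .
\]
Letting $a'$ decrease to $a$, we find that $a>0$ and
$a+\frac k2a^{-2/k}\le\frac{k+2}{2}$. The left side has its unique minimum
$\frac{k+2}{2}$ at $a=1$. Hence $a=1$ along every such subsequence, and all the
claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
(1) We may assume that $a\ge1$. Choose $\tau'$ with $\tau=o(\tau')$ and
$\tau'=o(a^{-2/k})$, and let
\[
A_\ell=\{x\in\Omega:\|\alpha_{\ell-1}(x)\|\le e^a,\ \tau_\ell(x)\le\tau'\}.
\]
For every slice $s$, inequality \eqref{eq:logvol} with $t_1=1$ and
$t_2=e^{k(a+1)}$ gives
\[
|G_\ell\cap s^{-1}(A_\ell)|\le\kappa\,(1+k(a+1))\,(\tau'/k)^{k/2}=o(1).
\]
Apply Lemma~\ref{lem:slice} to $\phi=\frac1L\sum_\ell1\{x\notin A_\ell\}$.
Since $\sum_\ell|\Y\setminus G_\ell|=o(L)$, we obtain
$\frac1L\sum_\ell\mathbb P(x\notin A_\ell)\ge1-\epsilon-o(1)$. By Markov's
inequality, $\frac1L\sum_\ell\mathbb P(\tau_\ell>\tau')\le\tau/\tau'=o(1)$. The
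claim follows because $\epsilon$ is arbitrary.

(2) Proposition~\ref{prop:lower} with $c_0=(1-\eta)c$ gives
\[
T(\theta)\ge k(S/c)^{2/k}\Big(L+\big((1-\eta)^{-2/k}-1\big)L_0-o(L)\Big).
\]
By the hypothesis and Theorem~\ref{thm:main}, we also have
$T(\theta)\le(1+o(1))kL(S/c)^{2/k}$. Hence $L_0=o(L)$.
\end{proof}

\end{document}
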